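# The Exact Rate of Kernel Bellman Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how short the off-policy confidence intervals of Feng et al. (2020) can be when the kernel in their Bellman loss is chosen as well as possible. Suppose the Q-function is affine in $d$ features, and every transition has density at most $C$ with respect to the data distribution. We prove that the best fixed kernel gives worst-case width $\Theta(n^{-1/\min\{d+1,\,4m\}})$ from $n$ transitions. The integer $m$ is given exactly by a Chebyshev polynomial, and has order $\sqrt H\log C$ for effective horizon $H$. Thus every fixed kernel needs exponentially many samples in $\sqrt H$, on problems where polynomially many suffice. One explicit kernel attains the rate $n^{-1/(4m)}$ for every bounded RKHS of Q-functions. An exponential barrier remains when the kernel is designed with full knowledge of the data distribution, and when U-statistics replace V-statistics.

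## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from transitions collected by other means. Feng et al. (2020) construct an interval for this value by optimizing over all Q-functions with small kernel Bellman loss. The interval is valid without knowledge of the behavior policy, and it contains no products of importance weights.

Their construction uses two kernels. The kernel $K_0$ is a modeling assumption: the true Q-function lies in a ball of its reproducing kernel Hilbert space (RKHS). The kernel $K$ defines the loss, and every bounded choice gives a valid interval. This freedom raises three questions.

- *Which kernel?* Given $K_0$, which $K$ gives the shortest intervals?
- *At what rate?* A strictly positive definite $K$ identifies the Q-function, but identification gives no rate.
- *At what cost in the horizon?* Removing importance weights need not remove the curse of horizon from the width.

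**Our Results.** We answer these questions when the data cover every transition within a factor $C$. For discount factor $\gamma$, the answer is governed by

$$
m=m(\gamma,C)=\left\lfloor \frac{\operatorname{arccosh}\sqrt{C(1+\gamma)/(4\gamma)}}{\operatorname{arccosh}(1/\gamma)}+\frac12\right\rfloor . \tag{1}
$$

The kernel $K=1/(2-K_0)$ gives width $O(n^{-1/(4m)})$ for every $K_0$. No fixed kernel improves this exponent, already for affine Q-functions in dimension $4m-1$. We also find the exact exponent in every smaller dimension $d\ge2$. For example, with $C=10$ and $\gamma=0.9,\ 0.95,\ 0.99$, the optimal dimension-free rates are $n^{-1/12}$, $n^{-1/20}$ and $n^{-1/40}$.

**Design-Aware Kernels.** One might hope to escape by whitening the features, fitting the kernel to the observed state-action pairs, or removing the diagonal of the statistic. A second lower bound covers all of these at once. Its exponent is within a factor $O(\log H)$ of $m$ when $C\ge H^{1/4}$, where $H=1/(1-\gamma)$.

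## 2 Related Work

The kernel Bellman loss is due to Feng et al. (2019). Feng et al. (2021) reduce the threshold used by Feng et al. (2020) to order $1/n$, and obtain root-$n$ width when the occupancy density ratio lies in the RKHS of $K$. Jiang and Huang (2020) and Zanette and Wainwright (2022) study intervals for a given class of test functions. We optimize over the kernel and assume no model for the ratio. We know of no earlier horizon-dependent lower bound that covers all kernels under our coverage condition.

That condition goes back to Munos (2003). Under it, Xie and Jiang (2021) obtain polynomial sample complexity from realizability alone, using level sets of the candidate functions. Under weaker coverage there are information-theoretic barriers (Wang et al., 2021; Foster et al., 2022). Our barrier belongs to the kernel method itself.

The closest identification result is that of Perdomo et al. (2023). They characterize least-squares temporal difference learning (LSTD) by an invertibility condition, and show that a class of low-order moment estimators fails whenever it fails. We determine exactly which polynomial degree restores identification. Biswas et al. (2026) learn the kernel from next states, an option our lower bounds leave open.

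We borrow several ideas from learning theory. The kernel $1/(2-K_0)$ was used for halfspaces by Shalev-Shwartz et al. (2011). Daniely et al. (2014) prove kernel lower bounds by hiding a one-dimensional polynomial obstruction in a random direction, and we follow that plan. Our second lower bound combines the familiar orthogonal-parity argument (e.g., Kamath et al., 2020) with the bit selection of Sherstov (2011).

## 3 Off-Policy Evaluation and Kernel Bellman Intervals

### 3.1 Preliminary

Write $x\in\mathcal X$ for a state-action pair. Let $P$ be the transition kernel on $\mathcal X$ under the target policy $\pi$, and let $\nu$ be the known initial distribution. For a measure $\rho$, write $\rho f=\int f\,d\rho$. The target is $\nu Q^\pi$.

We observe $n$ independent triples $(x_i,r_i,x_i')$ with $x_i\sim\mu$, $x_i'\sim P(\cdot\mid x_i)$ and $|r_i|\le1$. All kernels are bounded and measurable, with separable RKHS. We assume $K_0(x,x)\le1$ and let $\mathcal F$ be the unit ball of its RKHS.

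Fix $\gamma\in(0,1)$ and $C\ge2$. An **instance** consists of $\mu,\nu,P$ and a reward law such that

$$
Q^\pi\in\mathcal F,\qquad \nu\le C\mu,\qquad P(\cdot\mid x)\le C\mu\quad\text{for all }x .
$$

In the **affine model**, $\mathcal X$ is the unit ball of $\mathbb R^d$ and $K_0(x,\bar x)=(1+\langle x,\bar x\rangle)/2$. The function $b+\langle\theta,x\rangle$ then has squared norm $2(b^2+|\theta|^2)$. Our hard instances lie in this model and need only one action. Their distribution shift comes from $\mu$ not being stationary for $P$.

### 3.2 Kernel Bellman Intervals

Let $R_i(Q)=r_i+\gamma Q(x_i')-Q(x_i)$. The kernel Bellman V-statistic is

$$
\widehat L_K(Q)=\frac1{n^2}\sum_{i,j}R_i(Q)K(x_i,x_j)R_j(Q).
$$

Its population version is $L_K(Q)=\|\mathbb E[R_1(Q)K(\cdot,x_1)]\|_K^2$.

Call $Q\in\mathcal F$ *feasible* if $\widehat L_K(Q)\le\lambda$. The interval $I$ consists of the values $\nu Q$ of feasible $Q$. Its width is $|I|$, with $|\emptyset|=0$. The pair $(K,\lambda)$ is **valid** if $Q^\pi$ is feasible with probability at least $1-\delta$ on every instance. We take $\delta\le1/6$ and study

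$$
W_n=\inf_{(K,\lambda)\text{ valid}}\ \sup_{\text{instances}}\ \mathbb E|I| .
$$

The pair may depend on $K_0,\gamma,C,n$ and $\delta$, but not on the instance.

**Lemma 3.1.** *Suppose $K(x,x)\le1$. Then $\lambda_n=18\log(2/\delta)/n$ is a valid threshold. There is a random variable $E\ge0$ with $\mathbb EE\le e_n:=6\sqrt{\log(2/\delta)/n}$ such that, for all feasible $Q,Q'$, the function $f=(Q-Q')/2\in\mathcal F$ satisfies*

$$
\big|\mu[h\,(f-\gamma Pf)]\big|\le E\,\|h\|_K\qquad\text{for all }h\in\mathcal H_K. \tag{2}
$$

*Proof.* The vectors $R_i(Q^\pi)K(\cdot,x_i)$ are independent, centered, and of norm at most 3. By the Hilbert-space Hoeffding inequality (Pinelis, 1994), their sum has norm at least $t$ with probability at most $2e^{-t^2/(18n)}$. This gives validity, as in Feng et al. (2021).

Define

$$
\widehat Af=\frac1n\sum_iK(\cdot,x_i)\big(f(x_i)-\gamma f(x_i')\big).
$$

This operator is an average of independent operators of Hilbert–Schmidt norm at most 2. Feasibility gives $\|\widehat Af\|_K\le\sqrt{\lambda_n}$. Take $E=\sqrt{\lambda_n}+\|\widehat A-\mathbb E\widehat A\|_{\rm HS}$, whose mean is at most $\sqrt{\lambda_n}+2/\sqrt n\le e_n$. ∎

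## 4 The Limits of Kernel Bellman Intervals

Section 4.1 states the exact rate, and Section 4.2 solves the one-dimensional problem behind it. Section 4.3 gives a non-kernel benchmark. Section 4.4 treats design-aware kernels.

### 4.1 The Exact Rate

Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Define

$$
V_j=U_j-U_{j-1},\qquad q_j=2U_jU_{j-1},\qquad \kappa_j=\frac2C\,V_j(1/\gamma)^2-1 .
$$

Since $V_j(\cosh\theta)=\cosh((j+\frac12)\theta)/\cosh(\theta/2)$, the sequence $\kappa_j$ increases. The integer $m$ in (1) is the first index with $\kappa_m>0$, and $m\ge1$. For $\gamma\ge1/2$ and $C\ge3$, formula (1) gives $m\asymp\sqrt H\log C$.

**Theorem 4.1.**

**(a)** *For any $K_0$, the kernel $K=1/(2-K_0)$ with threshold $\lambda_n$ satisfies, on every instance and for every $j\ge m$,*

$$
\mathbb E|I|\le 3He_n+\frac{24H}{\gamma}\left(\frac{e_n}{\kappa_j}\right)^{1/(2j)} .
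$$

**(b)** *In the affine model with $d\ge2$, let $p=\min\{d+1,4m\}$. There is a constant $A=A(\gamma,C,d,\delta)$ such that, for every $n\ge1$,*

$$
\frac1{36}\,n^{-1/p}\le W_n\le A\,n^{-1/p}.
$$

The upper bounds are proved in Appendix A and the lower bound in Appendix B.

The constant $1/36$ is absolute. For $d\ge4m-1$, every valid pair therefore needs $(36\varepsilon)^{-4m}$ transitions to guarantee expected width $\varepsilon$. Even width $1/72$ costs $16^m=\exp(\Omega(\sqrt H\log C))$ transitions.

Conversely, $j=m(\gamma,2C)$ has $\kappa_j>1$. For $\gamma\ge1/2$ and $C\ge3$, part (a) then shows that $(2H/\varepsilon)^{O(\sqrt H\log C)}\log(2/\delta)$ transitions suffice for any $\varepsilon\le1$.

### 4.2 A Chebyshev Moment Problem

Coverage confines $Pf$ to the range of the means $\rho f$ over distributions $\rho\le C\mu$. After an affine rescaling, the residual $f-\gamma Pf$ becomes $z-g$, where $|g|\le1$ and the covered means of $z$ span an interval of length $2/\gamma$. The next lemma finds the smallest degree of a polynomial in $z$ that must detect this residual.

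**Lemma 4.2.**

**(a)** *Let $z,g$ be bounded functions with $|g|\le1$. Suppose distributions $\rho_+,\rho_-\le C\mu$ satisfy $\rho_+z-\rho_-z=2/\gamma$. Then $\mu[q_j(z)(z-g)]\ge\kappa_j$ for every $j\ge1$.*

**(b)** *Let $k=2m-1$. There are points $1/\gamma=z_0>\dots>z_k=-1/\gamma$, signs $g_i\in\{\pm1\}$, and positive probabilities $w_i$ with $w_0=w_k\ge1/C$, such that*

$$
\sum_{i=0}^kw_i\,q(z_i)(z_i-g_i)=0\qquad\text{for every polynomial }q\text{ of degree less than }k. \tag{3}
$$

*Proof.* The identity $U_j^2+U_{j-1}^2-2zU_jU_{j-1}=1$ and the parities of $U_j,U_{j-1}$ give

$$
1+q_j(z)(z-g)=\frac{1+g}2V_j(z)^2+\frac{1-g}2V_j(-z)^2 . \tag{4}
$$

(a) The largest zero of $V_j$ is $z_*=\cos(\pi/(2j+1))>0$. Put $\psi(z)=V_j(z)^2\mathbf 1\{z\ge z_*\}$. Since $V_j$ has only real zeros, $\psi$ is convex.

For $z\ge z_*$, both $U_j(z)$ and $U_{j-1}(z)$ are positive. Hence $V_j(-z)^2=(U_j(z)+U_{j-1}(z))^2\ge V_j(z)^2$. By symmetry and nonnegativity, (4) is everywhere at least $\psi(z)+\psi(-z)$. Domination and Jensen's inequality now give

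$$
1+\mu[q_j(z)(z-g)]\ge\frac{\psi(\rho_+z)+\psi(-\rho_-z)}C\ge\frac2C\,\psi(1/\gamma).
$$

(b) Set $g_0=1$ and $g_k=-1$. For $0<i<k$, set $z_i=\cos(i\pi/k)$ and $g_i=(-1)^{i+1}$. For every $i$, both $z_i-g_i$ and $\prod_{l\ne i}(z_i-z_l)$ have sign $(-1)^i$. We can therefore define probabilities by

$$
w_i\propto\Big[(z_i-g_i)\prod_{l\ne i}(z_i-z_l)\Big]^{-1}.
$$

They satisfy $w_i=w_{k-i}$. The sum in (3) is a multiple of the $k$th divided difference of $q$, so it vanishes.

At each interior node, $g_iz_i$ is the cosine of an odd multiple of $\pi/k$ in $(0,\pi)$. It is therefore a zero of $V_{m-1}$. Average (4), with $j=m-1$, against $w$. By (3), the result is $1=2w_0V_{m-1}(1/\gamma)^2$. Since $\kappa_{m-1}\le0$, we obtain $w_0\ge1/C$. ∎

**Corollary 4.3 (Exact degree for identification).** *Let $K=(1+K_0)^j$. The implication*

$$
Q\in\mathcal F,\quad L_K(Q)=0\quad\Longrightarrow\quad Q=Q^\pi\ \ \mu\text{-almost everywhere}
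$$

*holds for every $K_0$ and every instance if and only if $j\ge2m-1$.*

The proof is in Appendix A.3. Taking $j=1$ shows that the LSTD equations with an intercept identify every instance exactly when $C<2(2/\gamma-1)^2$.

### 4.3 A Benchmark With Level Sets

For $f\in\mathcal F$, let $\Lambda=\sup_{\rho\le C\mu}|\rho f|$, where $\rho$ ranges over distributions. Replace $f$ by $-f$ if necessary, so that $\Lambda=\sup_\rho\rho f$. Then $Pf\le\Lambda$ and $|\nu f|\le\Lambda$. If $a\ge0$ and $\{f\ge\gamma\Lambda+a\}\subseteq S\subseteq\{f\ge\gamma\Lambda\}$, we have

$$
\mu[\mathbf 1_S(f-\gamma Pf)]\ge\mu(f-\gamma\Lambda-a)_+\ge\frac{\Lambda/H-a}{C}. \tag{5}
$$

This is a form of the level-set idea of Xie and Jiang (2021). It shows that the affine model is statistically easy.

Indeed, accept $Q$ when $|n^{-1}\sum_i\mathbf 1_S(x_i)R_i(Q)|\le t$ for every halfspace $S$ and for $S=\mathcal X$. The tested functions are bounded by 3 and have pseudo-dimension $O(d)$. By the standard VC bound, their uniform deviation $\Delta$ has mean $O(\sqrt{d/n})$, and is at most $t=O(\sqrt{(d+\log(1/\delta))/n})$ with probability $1-\delta$. So the resulting interval is valid.

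Apply (5) with $a=0$ to half the difference of two accepted functions. It gives $\Lambda\le CH(t+\Delta)$, and hence expected width

$$
O\Big(CH\sqrt{(d+\log(1/\delta))/n}\Big). \tag{6}
$$

We make no claim that this interval is efficiently computable.

### 4.4 Design-Aware Kernels

A **design-aware rule** sees $\mu,\nu$ and $x_1,\dots,x_n$. It chooses a threshold $\lambda$ and a symmetric matrix $M$ with nonnegative diagonal. It calls $Q\in\mathcal F$ feasible when

$$
\sum_{i,j}M_{ij}R_i(Q)R_j(Q)\le\lambda .
$$

This includes the V- and U-statistics of every kernel chosen from that information. Validity is defined as before, and the width is the diameter of the set of feasible values $\nu Q$.

**Theorem 4.4.** *There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $C\ge3$ and $\delta\le10^{-4}$, and let $L\ge2$ be an integer. Put*

$$
m_*=\min\Big\{(CH)^{2/5},\ \frac{\sqrt H\,\log(CH)}{\log H}\Big\}.
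$$

*In an affine model of dimension $d\le L^2H\log C$, every valid design-aware rule with $n\le L^{cm_*}$ has expected width at least $1/(8L)$ on some instance.*

The proof is in Appendix C. For $C\ge H^{1/4}$ we have $m_*\asymp m/\log H$. Already for $C=3$ and $L=2$, these rules need $\exp(\Omega(H^{2/5}))$ transitions, whereas (6) needs $O(H^3)$ at fixed $\delta$.

## 5 Conclusion

The best fixed kernel gives an explicit, horizon-dependent rate, and its sample complexity is exponential in $\sqrt H$ once the dimension reaches $4m-1$. Knowing the data distribution does not remove exponential dependence on a power of the horizon. We have not determined the exact design-aware exponent; for constant $C$, our bounds leave a gap between $H^{2/5}$ and $H^{1/2}$. Kernels or thresholds tuned using rewards or next states lie outside both lower bounds.

# Appendix

## A Proofs of the Upper Bounds

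### A.1 Proof of Theorem 4.1(a)

We have $K=\sum_{l\ge0}2^{-l-1}K_0^l$ and $K(x,x)\le1$. Taking tensor powers of the feature map of $K_0$ gives

$$
\|f^l\|_K\le2^{(l+1)/2}\qquad(f\in\mathcal F,\ l\ge0).
$$

Fix $f$ as in Lemma 3.1, so $|f|\le1$. The means $\rho f$ over distributions $\rho\le C\mu$ form an interval $[c-s,c+s]\subseteq[-1,1]$. Its endpoints are attained, by weak compactness of the densities. It contains $\mu f$, $\nu f$ and every value of $Pf$.

Suppose $s>0$, and put

$$
z=\frac{f-\gamma c}{\gamma s},\qquad g=\frac{Pf-c}{s}.
$$

Then $f-\gamma Pf=\gamma s(z-g)$, and Lemma 4.2(a) applies. For $h=(\gamma s)^{2j-1}q_j(z)$, it gives

$$
\mu[h(f-\gamma Pf)]\ge\kappa_j(\gamma s)^{2j}. \tag{7}
$$

The polynomial $q_j$ has leading coefficient $4^j$ and $2j-1$ zeros in $(-1,1)$. Hence $h=4^j\prod_{l=1}^{2j-1}(f-b_l)$ with $|b_l|\le1$. Expanding the product gives

$$
\|h\|_K\le4^j\,2^{2j-1}\,2^j\le32^j .
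$$

Combining (2) and (7), we obtain $\gamma s\le6(E/\kappa_j)^{1/(2j)}$. This also holds if $s=0$.

Next apply (2) with $h=1$. Since $|\mu f-\mu Pf|\le2s$, we get $(1-\gamma)|\mu f|\le\sqrt2E+2\gamma s$. Therefore

$$
|\nu f|\le|\mu f|+2s\le\sqrt2HE+2Hs .
$$

The width is twice the supremum of $|\nu f|$ over these $f$. Taking expectations and using Jensen's inequality proves the claim. ∎

### A.2 The Upper Bound in Theorem 4.1(b)

If $p=4m$, use part (a) with $j=m$. Otherwise $p=d+1$. Choose $J\ge0$ with $2^J\asymp n^{1/(d+1)}$, and use threshold $\lambda_n$ with

$$
K(x,\bar x)=\sum_{j=0}^J\alpha_j\,\mathbf 1\{x,\bar x\text{ lie in the same dyadic cube of side }2^{-j}\},\qquad \alpha_j=\tfrac14\,2^{(j-J)/2}.
$$

Note that $\sum_j\alpha_j\le1$.

Take $f$ as in Lemma 3.1 and $\Lambda$ as in Section 4.3. Extend $f$ affinely to $\mathbb R^d$; it is 1-Lipschitz. Let $S$ be the union of the dyadic cubes of side $2^{-J}$ in $[-2,2)^d$ that are contained in $\{f\ge\gamma\Lambda\}$. Then (5) holds with $a=\sqrt d\,2^{-J}$.

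Decompose $S$ into maximal dyadic cubes of side at most 1. If such a cube has side $2^{-j}$ with $j\ge1$, its parent meets the hyperplane $\{f=\gamma\Lambda\}$. Thus there are $O_d(2^{j(d-1)})$ cubes of each side $2^{-j}$, including $j=0$. Since $d\ge2$,

$$
\|\mathbf 1_S\|_K^2\le\sum_{j=0}^J\frac{O_d(2^{j(d-1)})}{\alpha_j}=O_d(2^{J(d-1)}).
$$

Equations (2) and (5) now give

$$
|\nu f|\le H\big(\sqrt d\,2^{-J}+C\,E\cdot O_d(2^{J(d-1)/2})\big).
$$

Both terms have expectation $O(n^{-1/(d+1)})$. ∎

### A.3 Proof of Corollary 4.3

Suppose $j\ge2m-1$ and $L_K(Q)=0$. Put $f=(Q-Q^\pi)/2$. Every polynomial in $f$ of degree at most $j$ belongs to $\mathcal H_K$, so it is orthogonal to $f-\gamma Pf$ in $L^2(\mu)$. Equation (7), with index $m$, forces $s=0$.

It follows that $f$ is constant $\mu$-almost everywhere. Otherwise the density $1+t(f-\mu f)$, for small $t>0$, would give a covered distribution with mean different from $\mu f$. By coverage, $Pf$ equals the same constant. Testing against 1 shows that this constant is zero.

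For the converse, use the affine model with $d=1$ and zero rewards. With the notation of Lemma 4.2(b), give the state $\gamma z_i$ mass $w_i$ and send it to the state $g_i\in\{\gamma z_0,\gamma z_k\}$. Send all other states to 1, and start at 1. This is an instance with $Q^\pi=0$. For $j<2m-1$, equation (3) shows that $Q(x)=x/2$ has $L_K(Q)=0$. ∎

## B Proof of the Lower Bound in Theorem 4.1(b)

Fix a valid pair $(K,\lambda)$ and let $K_{\max}=\sup_xK(x,x)$.

**The threshold.** Consider an instance concentrated on one absorbing state $x$, with independent uniform sign rewards. Then $Q^\pi=0$ and $\widehat L_K(Q^\pi)=K(x,x)(\sum_ir_i)^2/n^2$. Since $\mathbb E(\sum_ir_i)^4\le3n^2$, the Paley–Zygmund inequality gives

$$
\Pr\Big(\big(\textstyle\sum_ir_i\big)^2\ge n/4\Big)\ge3/16>\delta .
$$

Validity therefore forces

$$
\lambda\ge K_{\max}/(4n). \tag{8}
$$

If $K_{\max}=0$, every function in $\mathcal F$ is feasible, and the instances below prove the bound immediately. Assume $K_{\max}>0$.

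**The instances.** Take $k,z_i,g_i,w_i$ from Lemma 4.2(b). Put

$$
D=p-2,\qquad \varepsilon=\frac{n^{-1/p}}{35},\qquad B=\Big[-\frac1{2\sqrt D},\frac1{2\sqrt D}\Big]^D .
$$

Then $1\le D\le\min\{d-1,2k\}$, and $B$ has volume $|B|=D^{-D/2}$. We write states as $(y,t)\in\mathbb R^D\times\mathbb R$ and set any remaining coordinates to zero.

Fix $u\in B$ and $v\in[-1/4,1/4]$. Let $\rho_i$, called *level $i$*, be the law of

$$
\big(y,\ v+\langle u,y\rangle+\varepsilon\gamma z_i\big),\qquad y\text{ uniform on }B.
$$

The levels are disjoint. They lie in $B\times[-3/4,3/4]$, which is inside the unit ball.

Set $\mu=\sum_iw_i\rho_i$ and $\nu=\rho_0$. From level $i$, draw the next state from $\rho_0$ if $g_i=1$, and from $\rho_k$ if $g_i=-1$. From all other states, draw it from $\rho_0$. All rewards are zero. Since $w_0=w_k\ge1/C$, this is an instance, and $Q^\pi=0$.

The function $f(y,t)=(t-v-\langle u,y\rangle)/2$ lies in $\mathcal F$ and has $\nu f=\varepsilon/2$. On level $i$,

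$$
f(x)-\gamma f(x')=\varepsilon\gamma(z_i-g_i)/2,
$$

which is at most $\varepsilon$ in absolute value. If $f$ is feasible, then so is $-f$, and $|I|\ge\varepsilon$.

**Averaging over the hyperplane.** Draw $u$ and $v$ independently and uniformly. Put $\sigma_i=w_i\gamma(z_i-g_i)/2$, so that $\sum_i|\sigma_i|\le1$, and let

$$
\Sigma(\omega)=\sum_i\sigma_ie^{\mathrm i\omega\gamma z_i}.
$$

By (3), Taylor's formula, $k!\ge(k/e)^k$ and $D/2\le k$,

$$
|\Sigma(\omega)|\le\min\{1,|\omega|^k/k!\}\le(e|\omega|/k)^{D/2}. \tag{9}
$$

Take $h\in\mathcal H_K$, restrict it to $B\times[-3/4,3/4]$, and extend it by zero in $t$. For all $v\in\mathbb R$, define

$$
T_h(u,v)=\varepsilon\sum_i\sigma_i\,\mathbb E_y\,h\big(y,v+\langle u,y\rangle+\varepsilon\gamma z_i\big).
$$

For $|v|\le1/4$, this equals $\mu[h(f-\gamma Pf)]$. Its unitary Fourier transform in $v$ is

$$
\varepsilon\,\Sigma(\varepsilon\xi)\ \mathbb E_y\big[e^{\mathrm i\xi\langle u,y\rangle}\,\widetilde h(y,\xi)\big],
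$$

where $\widetilde h$ is the transform of $h$ in $t$. Enlarge the integral over $u$ to $\mathbb R^D$ and apply Plancherel's theorem. For $\xi\neq0$, this gives

$$
\mathbb E_u\Big|\mathbb E_y\big[e^{\mathrm i\xi\langle u,y\rangle}\widetilde h(y,\xi)\big]\Big|^2
\le\frac{(2\pi/|\xi|)^D}{|B|^2}\,\mathbb E_y|\widetilde h(y,\xi)|^2
=\Big(\frac{2\pi D}{|\xi|}\Big)^D\mathbb E_y|\widetilde h(y,\xi)|^2 .
$$

The powers of $|\xi|$ cancel against (9):

$$
|\Sigma(\varepsilon\xi)|^2\Big(\frac{2\pi D}{|\xi|}\Big)^D\le(4\pi e\varepsilon)^D\le(35\varepsilon)^D .
$$

The density of $v$ is at most 2. A second application of Plancherel's theorem therefore yields

$$
\mathbb E_{u,v}T_h(u,v)^2\le2\varepsilon^2(35\varepsilon)^D\ \mathbb E_y\int_{-3/4}^{3/4}h(y,t)^2\,dt .
$$

Sum over an orthonormal basis of $\mathcal H_K$. The terms $T_h^2$ sum to $L_K(f)$, and the terms $h(x)^2$ sum to $K(x,x)$. Thus

$$
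\mathbb E_{u,v}L_K(f)\le3K_{\max}\,\varepsilon^2(35\varepsilon)^D=\frac{3K_{\max}}{1225\,n}.
$$

**Feasibility.** The diagonal of the V-statistic contributes at most $\varepsilon^2K_{\max}/n$. Hence $\mathbb E\widehat L_K(f)\le4K_{\max}/(1225n)$, averaged over $u,v$ and the data. By (8) and Markov's inequality, $f$ is infeasible with probability at most $16/1225<1/36$. Some choice of $u,v$ therefore has

$$
\mathbb E|I|\ge\frac{35}{36}\,\varepsilon=\frac{n^{-1/p}}{36}.\qquad∎
$$

## C Proof of Theorem 4.4

We construct many instances with the same $\mu$ and $\nu$. Each has a wrong Q-function, and the Bellman residuals of these functions are orthogonal for almost all pairs of instances.

### C.1 Parameters

Take $H_0$ large, so that in particular $\gamma\ge1/2$. We need an even integer $N\ge16$ and an integer $T\ge1$ with

$$
8N^2\le H,\qquad 24N^2(2N)^{T/2}\le CH,\qquad NT=\Omega(m_*). \tag{10}
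$$

Let $N$ be the largest even integer satisfying the first two conditions with $T=1$. Then $N\asymp\min\{\sqrt H,(CH)^{2/5}\}$.

If $C\le H$, take $T=1$. The third condition holds because $m_*\le\min\{(CH)^{2/5},2\sqrt H\}$.

If $C>H$, then $N\asymp\sqrt H$, and we take $T=\lfloor4\log(C/3)/\log H\rfloor$. The second condition follows from $24N^2\le3H$ and $2N\le\sqrt H$. The third holds because $T\asymp\log(CH)/\log H$.

In both cases, $d:=1+TN^2L^2\le L^2H\log C$.

### C.2 A Function With a Hidden Residual

Let $\omega$ be uniform on $\{\pm1\}^{T\times N\times L}$. A parameter $u\in[L]^{T\times N}$ selects one bit in each of the $TN$ cells. For each block $b\in[T]$, put

$$
Z_b=\frac12\sum_{i=1}^N\omega_{b,i,u(b,i)},\qquad \chi_b=(-1)^{Z_b},\qquad Y=\frac1T\sum_b\chi_b .
$$

Each $Z_b$ is an integer. Up to a fixed sign, $\chi_b$ is the product of the selected bits in block $b$. The $\chi_b$ are independent uniform signs.

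Let $J=(Y-1/2)_+$ and $k=\lfloor T/64\rfloor$. Let $J_{\rm low}$ be the part of degree at most $k$ in the Fourier–Walsh expansion of $J$ in the variables $\chi_b$. We claim that $|J_{\rm low}|\le1/4$.

Every Fourier coefficient is at most $\mathbb EJ\le\frac12\Pr(Y>1/2)$ in absolute value. If $k=0$, the claim follows by symmetry. Otherwise $T\ge64$, and counting coefficients and applying Hoeffding's inequality gives

$$
|J_{\rm low}|\le\tfrac12(64e)^{T/64}e^{-T/8}\le\tfrac14 .
$$

Set $a=2/N^2$ and $A=2-a/4$, and define

$$
F_u=2-\frac1T\sum_b\Big(\frac{2Z_b}N\Big)^2,\qquad G_u=F_u-a(J-J_{\rm low}).
$$

We have $1\le F_u\le2$. Since $Z_b^2\ge(1-\chi_b)/2$, we also have $F_u\le2-a(1-Y)$. Together with $Y-J\le1/2$ and $0\le J\le1/2$, this gives

$$
0\le G_u\le A .
$$

The difference $F_u-G_u$ contains only products of more than $k$ of the $\chi_b$. Hence $F_u-G_u$ and $F_{u'}-G_{u'}$ are orthogonal unless $u$ and $u'$ agree on at least $k+1$ whole blocks. For independent uniform $u,u'$, that event has probability

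$$
\zeta\le\binom T{k+1}L^{-N(k+1)}\le(64e\,L^{-N})^{k+1}\le L^{-NT/128}, \tag{11}
$$

where we used $k+1\ge T/64$ and $L^{N/2}\ge256$.

### C.3 The Instances

Write $\omega_b\in\{\pm1\}^{NL}$ for block $b$. Use the following states in the unit ball of $\mathbb R^d$:

$$
x(\omega)=\frac1{\sqrt2}\Big(1,\ \Big(\frac{\omega_b\omega_b^{\mathsf T}}{NL\sqrt T}\Big)_{b\le T}\Big),\qquad x_+=\frac1{\sqrt2}(A/2,0),\qquad x_-=0 .
$$

The functions $F_u$ and $G_u$ are unchanged by flipping a whole block, so they are well defined on the states $x(\omega)$. Moreover, $F_u=\langle\theta_u,x\rangle$ for

$$
\theta_u=\sqrt2\Big(2,\ \Big(-\frac{L}{N\sqrt T}\,\mathbf 1_{u_b}\mathbf 1_{u_b}^{\mathsf T}\Big)_{b\le T}\Big),
$$

where $\mathbf 1_{u_b}$ indicates the selected bits of block $b$. Since $|\theta_u|^2=2(4+L^2)$, we have $\|F_u\|_{K_0}\le3L$. This linear function takes the values $A$ at $x_+$ and $0$ at $x_-$. Set $G_u=F_u$ at these two states.

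Let $\mu$ be the equal mixture of $\delta_{x_+}$, $\delta_{x_-}$ and the law of $x(\omega)$. Let $\nu=\delta_{x_+}$. Neither depends on $u$.

Let $\rho_u$ be the law of $x(\omega)$ conditioned on all $Z_b$ being zero. Then $F_u=2$ under $\rho_u$. Since $\binom N{N/2}2^{-N}\ge(2N)^{-1/2}$, we have $\rho_u\le3(2N)^{T/2}\mu$. Define

$$
\beta=\frac{4A(1-\gamma)}{a\gamma}\le\frac{8N^2}H\le1,\qquad \tau_u=(1-\beta)\delta_{x_+}+\beta\rho_u ,
$$

so that $\tau_uF_u=A/\gamma$. On the support of $\mu$, set

$$
P_u(\cdot\mid x)=\frac{G_u(x)}A\,\tau_u+\Big(1-\frac{G_u(x)}A\Big)\delta_{x_-}.
$$

Send all other states to $x_-$. By (10) and $C\ge3$, the coverage conditions hold. On the support of $\mu$, we have $\gamma P_uF_u=G_u$.

With zero rewards, $Q^\pi=0$. The wrong candidates are $\pm Q_u$, where $Q_u=F_u/(12L)\in\mathcal F$. Their values differ by $A/(6L)\ge1/(4L)$. Their observed residuals are bounded by $\bar R=1/(6L)\le1/12$. The conditional mean residual of $Q_u$ is $h_u=(G_u-F_u)/(12L)$.

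### C.4 Every Valid Rule Accepts the Wrong Candidates

Fix a valid rule. The joint law of $(x_{1:n},M,\lambda)$ is the same for all $u$ and all reward laws. Put $\sigma^2=4\sum_{i<j}M_{ij}^2$.

**The threshold.** Replace the zero rewards by independent uniform signs. We still have $Q^\pi=0$, and its statistic is $\operatorname{tr}M+X$, where $X=\sum_{i\ne j}M_{ij}r_ir_j$.

Condition on $x_{1:n}$. Then $X$ is centered with variance $\sigma^2$, and Bonami's inequality gives $\mathbb EX^4\le81\sigma^4$. By Hölder's inequality, $\mathbb E|X|\ge\sigma/9$, so $\mathbb EX_+\ge\sigma/18$. Paley–Zygmund gives $\Pr(X\ge\sigma/36)\ge1/1296$, which also holds if $\sigma=0$. Validity therefore implies

$$
\Pr\big(\lambda<\operatorname{tr}M+\sigma/36\big)\le1296\,\delta\le0.13 . \tag{12}
$$

**The wrong candidates.** Return to zero rewards, draw $u$ uniformly, and write $R_i=R_i(Q_u)$. The diagonal part of the statistic is at most $\operatorname{tr}M$. Let $X'=2\sum_{i<j}M_{ij}R_iR_j$ be the remaining part.

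Define a matrix indexed by unordered pairs of distinct indices:

$$
\Gamma_{\{i,j\},\{i',j'\}}=\mathbb E[R_iR_jR_{i'}R_{j'}\mid x_{1:n}].
$$

The expectation includes $u$. We have $\mathbb E[X'^2\mid x_{1:n}]\le\sigma^2\|\Gamma\|_{\rm op}$, and the diagonal entries of $\Gamma$ are at most $\bar R^4$.

In an off-diagonal entry, some index $i$ appears exactly once. The entry therefore equals $\mathbb E_u[h_u(x_i)B_u]$, where $B_u$ depends only on $u$ and the other inputs, and $|B_u|\le\bar R^3$. Its mean square over the inputs is

$$
\mathbb E_{u,u'}\big[\mu(h_uh_{u'})\,\mathbb E(B_uB_{u'})\big]\le\zeta\bar R^8 .
$$

Bounding the off-diagonal part of $\Gamma$ by its Frobenius norm gives

$$
\mathbb E\|\Gamma\|_{\rm op}\le\bar R^4\big(1+n^2\sqrt\zeta\big).
$$

If $n\le L^{NT/512}$, then (11) shows that this is at most $2\bar R^4$. Conditional Markov's inequality gives

$$
\Pr(X'>\sigma/36)\le2592\,\bar R^4\le1/8 . \tag{13}
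$$

By (12) and (13), both $Q_u$ and $-Q_u$ are feasible with probability at least $1/2$. Some $u$ therefore gives expected width at least $1/(8L)$. Since $NT=\Omega(m_*)$ by (10), the theorem follows. ∎
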